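# A Low-Memory Algorithm for the Max-Cut SDP with Error Relative to the Uncut Weight

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Max-Cut semidefinite program (SDP) for an arbitrary symmetric $n\times n$ cost matrix with $m$ non-zero entries. The *deficit* of an instance is the amount by which its optimal value falls short of the entry-wise upper bound. For a graph, it is the edge weight that the relaxation leaves uncut. We give a randomized algorithm that finds primal and dual feasible points whose gap is at most $\epsilon$ times the deficit, with the primal point delivered as a Gaussian sample. It takes time $\tilde O(m\epsilon^{-3/2})$ with $\tilde O(n)$ working storage, or time $\tilde O(m+m^{3/4}n^{1/4}\epsilon^{-3/2})$ with $\tilde O(m)$ working storage. For diagonally dominant costs with nonnegative diagonal, the deficit is at most the optimal value and can be smaller by a factor of order $n^2$. For these costs we therefore improve both the accuracy and the $\tilde O(mn\epsilon^{-3/2})$ running time obtained by Pham, Griggs and Saunderson.

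## 1. Introduction

First-order methods for large semidefinite programs are judged by their running time, by the storage they need beyond the input (the *working storage*), and by the scale against which their error is measured. Storage can be kept far below $n^2$ by factoring the decision variable (Burer & Monteiro, 2003), by sketching it (Yurtsever et al., 2021), or by keeping only a Gaussian vector that has it as covariance (Shinde et al., 2021). Such a vector is all that the rounding scheme of Goemans and Williamson (1995) needs.

The scale of the error matters as well. If a graph has a cut that misses only a small fraction of the edge weight, the informative quantity is the missed weight. An error proportional to the total weight can hide it completely.

**The Max-Cut SDP.** Klein and Lu (1996) solve the Max-Cut SDP of a graph to relative error $\epsilon$ in time $\tilde O(mn\epsilon^{-3})$. Our starting point is the work of Pham, Griggs and Saunderson (2023), who apply the Frank-Wolfe method to an exact smooth reformulation. Their Theorem 4.10 treats positive semidefinite (PSD) costs, given a dual feasible point whose value is $\rho$ times a lower bound on the optimum. It gives relative error $\epsilon$ in time $\tilde O(mn(\rho/\epsilon)^{3/2})$ with $O(n)$ working storage. Its principal case is that of diagonally dominant costs, where $\rho\le2$.

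Nearly linear running times come from matrix multiplicative weights (Arora & Kale, 2016). The best published bound of this kind that we know is due to Lee and Padmanabhan (2020): additive error $\epsilon\sum_{i,j}|C_{ij}|$ in time $\tilde O(m\epsilon^{-7/2})$. For graphs, sparsifying first turns this into $\tilde O(m+n\epsilon^{-11/2})$. The more recent entropic method of Cai and Lindsey (2025) uses $\tilde O(\epsilon^{-3})$ iterations with $\tilde O(\epsilon^{-2})$ samples each.

None of these guarantees scales with the uncut weight. Trevisan (2012) obtains dual certificates for the uncut weight by spectral partitioning, without solving the SDP. The dual problem can also be written as a packing SDP, so width-independent solvers offer a route to multiplicative error. The solver of Allen-Zhu et al. (2016), however, needs $\tilde O(\epsilon^{-3})$ iterations, each involving a matrix exponential.

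### 1.1. Our Contributions

Our main result is Theorem 4.8. For every symmetric cost and every $t\in[1,m/n]$, it gives a certified error of $\epsilon$ times the deficit using

$$\tilde O\big(m+m\,t^{-1/4}\epsilon^{-3/2}\big)\ \text{time}\qquad\text{and}\qquad \tilde O(nt)\ \text{working storage}.$$

For graphs, the comparison is as follows.

| Method | Error is $\epsilon$ times | Time |
|---|---|---|
| Pham et al. (2023), storage $O(n)$ | optimal value | $\tilde O(mn\epsilon^{-3/2})$ |
| Lee & Padmanabhan (2020) | total weight | $\tilde O(m\epsilon^{-7/2})$ |
| This paper, storage $\tilde O(n)$ | uncut weight | $\tilde O(m\epsilon^{-3/2})$ |
| This paper, storage $\tilde O(m)$ | uncut weight | $\tilde O(m+m^{3/4}n^{1/4}\epsilon^{-3/2})$ |

With $\tilde O(m)$ storage the time is also at most $\tilde O(m+n\epsilon^{-3})$.

There are two new ingredients. The first is a way of charging the uncut weight of a feasible matrix to the vertices, so that the $n$ charges obey a closed recurrence (Section 3.2). The second replaces the largest eigenvalue subroutine. It finds either a direction of improvement with small fourth moment or a small diagonal upper bound, and it solves only polylogarithmically many convex problems to do so (Section 4.2).

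Several other ideas are borrowed:

- Improving a factored solution by adding columns is standard in low-rank methods (Journée et al., 2010). The Gaussian update follows Shinde et al. (2021) and Pham et al. (2023).
- Our subroutine lowers a shift as in shift-and-invert methods (Garber et al., 2016), where the exponent $3/4$ also appears. Its halving step sizes resemble the localization technique of Feldman et al. (2020).
- Section 5 combines the accelerated proximal point method (Güler, 1992), preconditioned by a nearby operator as in Kovalev et al. (2022), with recursive preconditioning (Spielman & Teng, 2014).

The results are theoretical. We count exact arithmetic operations, and we have not optimized the large constants and logarithmic factors.

## 2. Preliminaries

### 2.1. Notation and Terminology

Throughout, $n\ge2$, and $m\in[n,n^2]$ bounds the number of non-zero entries of the cost. The notation $\tilde O$ hides fixed powers of $\log(n/\epsilon)$. *With high probability* means with probability at least $1-n^{-c}$ for any prescribed constant $c$. We write $\operatorname{Diag}(b)$ for the diagonal matrix with diagonal $b$, and $|\cdot|$ for the Euclidean norm.

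A *block* is a matrix $W\in\mathbb R^{n\times k}$. Its rows are $W_i$, and $r(W)\in\mathbb R^n$ has entries $|W_i|^2$. Vectors are blocks with $k=1$. For a positive probability vector $\pi$ with smallest entry $\pi_{\min}$, let

$$\langle U,W\rangle_\pi=\sum_i\pi_i\langle U_i,W_i\rangle,\qquad \|W\|_\pi^2=\langle W,W\rangle_\pi,\qquad \|W\|_4^2=\|r(W)\|_\pi .$$

Then

$$\|W\|_\pi\le\|W\|_4\le\pi_{\min}^{-1/4}\|W\|_\pi. \tag{1}$$

An $n\times n$ matrix is *$\pi$-symmetric* if it is self-adjoint for $\langle\cdot,\cdot\rangle_\pi$. Diagonal matrices are examples. For such matrices, $\preceq_\pi$ and $\|\cdot\|$ denote the semidefinite order and the operator norm of this inner product.

### 2.2. Algorithmic Tools

We use four known results.

**Lemma 2.1** (Theorem 1.1, Kyng et al., 2017)**.** *Let $\mathcal L$ be the Laplacian of a weighted graph with $n$ vertices and $m$ edges, and let $\nu\in(0,1/2)$. In time $O(m\log^2n)$ and space $O(n\nu^{-2}\log n)$ one can compute a reweighted subgraph whose Laplacian lies between $(1-\nu)\mathcal L$ and $(1+\nu)\mathcal L$ with high probability.*

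**Lemma 2.2** (Theorem 3.1, Kyng & Sachdeva, 2016)**.** *Let $\mathcal L$ be the Laplacian of a connected weighted graph with $n$ vertices and $m$ edges. In time $m\log^{O(1)}(n/p)$ one can compute a sparse Cholesky factorization of a matrix that lies between $\frac12\mathcal L$ and $\frac32\mathcal L$ with probability at least $1-p$.*

The cited time bound holds in expectation. Restarting long runs gives the form above.

**Lemma 2.3** (Proposition 4, Schmidt et al., 2011)**.** *Let $f$ be $\alpha$-strongly convex on a Euclidean space, with $1$-Lipschitz gradient and minimizer $x^*$. Starting from $x_0'=x_0$, let*

$$x_l=x'_{l-1}-\nabla f(x'_{l-1})+e_l,\qquad x_l'=x_l+\tfrac{1-\sqrt\alpha}{1+\sqrt\alpha}(x_l-x_{l-1}).$$

*If $e_1,\dots,e_l$ have norm at most $\bar e$, then*

$$\|x_l-x^*\|\le\sqrt{2/\alpha}\,(1-\sqrt\alpha)^{l/2}\|x_0-x^*\|+4\alpha^{-3/2}\bar e .$$

This follows from the cited bound on function values by summing a geometric series and using strong convexity.

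**Lemma 2.4** (from Lemma 1, Laurent & Massart, 2000)**.** *Let $\theta\in(0,1)$. A sum of $k$ independent copies of a PSD quadratic form in a centered Gaussian vector is within a factor $1\pm\theta$ of its mean with probability at least $1-2e^{-k\theta^2/16}$.*

## 3. Formulations of the Max-Cut SDP

The proofs for this section are in Appendix A.

### 3.1. Standard Formulation and the Deficit

For a symmetric matrix $C$, the Max-Cut SDP and its dual are

$$F_C^*=\max\{\langle C,X\rangle: X\succeq0,\ X_{ii}=1\text{ for all } i\}, \tag{SDP-P}$$

$$\min\{\langle\mathbf 1,z\rangle:\operatorname{Diag}(z)\succeq C\}. \tag{SDP-D}$$

Let $E$ be the set of pairs $i<j$ with $C_{ij}\neq0$. For $i\ne j$ put $w_{ij}=|C_{ij}|$ and $\sigma_{ij}=\operatorname{sign}(C_{ij})$. Define

$$\bar z_i=C_{ii}+\sum_{j\ne i}w_{ij},\qquad L=\operatorname{Diag}(\bar z)-C.$$

The matrix $L$ is a signed Laplacian: $v^TLv=\sum_{ij\in E}w_{ij}(v_i-\sigma_{ij}v_j)^2$. The *deficit* of $C$ is

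$$D_C^*:=\langle\mathbf 1,\bar z\rangle-F_C^*=\min\{\langle L,X\rangle: X\text{ feasible for (SDP-P)}\}.$$

A vector $z=\bar z-\ell$ is dual feasible exactly when $\operatorname{Diag}(\ell)\preceq L$. In that case, for every feasible $X$,

$$\langle\mathbf 1,\ell\rangle\le D_C^*\qquad\text{and}\qquad \langle\mathbf 1,z\rangle-\langle C,X\rangle=\langle L,X\rangle-\langle\mathbf 1,\ell\rangle. \tag{2}$$

If $C$ is one quarter of a graph Laplacian, then $\langle\mathbf 1,\bar z\rangle$ is the total edge weight, and $D_C^*$ is the weight left uncut by the relaxation. For an odd cycle, $F_C^*\ge n-1$ while $D_C^*=O(1/n)$.

**Lemma 3.1.** *We have $D_C^*\le\sum_{i\neq j}|C_{ij}|$. If $C$ is diagonally dominant with nonnegative diagonal, then $D_C^*\le\operatorname{tr}(C)\le F_C^*\le2\operatorname{tr}(C)$.*

The next lemma provides a starting point. It is the reason that our bounds do not depend on the magnitudes of the entries of $C$.

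**Lemma 3.2.** *In time $\tilde O(m)$ and storage $O(n)$ one can find $\chi\in\{\pm1\}^n$ with $\chi^TL\chi\le mnD_C^*$.*

### 3.2. A Formulation by Vertex Charges

**Definition 3.3.** Let $X$ be the Gram matrix of unit vectors $u_1,\dots,u_n$. A vector $y\in\mathbb R^n$ *covers* $X$ if

$$\sum_{ij\in E}w_{ij}|u_i-\sigma_{ij}u_j|^2a_ia_j\le\sum_iy_ia_i^2\qquad\text{for all }a\ge0 .$$

Taking $a=\mathbf 1$ gives $D_C^*\le\langle L,X\rangle\le\langle\mathbf 1,y\rangle$. Increasing entries of $y$ preserves covering. For a block $V$, define

$$e(V)_i=\tfrac12\sum_{j\ne i}w_{ij}|V_i-\sigma_{ij}V_j|^2,\qquad\text{so that}\qquad\langle\mathbf 1,e(V)\rangle=\operatorname{tr}(V^TLV).$$

Since $2a_ia_j\le a_i^2+a_j^2$, the vector $e(\chi)$ covers $\chi\chi^T$.

**Lemma 3.4.** *Let $y\ge0$ cover $X$, let $V$ be any block, and put $c_i=(1+|V_i|^2)^{1/2}$. Define*

$$X^+_{ij}=\frac{X_{ij}+\langle V_i,V_j\rangle}{c_ic_j},\qquad y_i^+=\frac{y_i+e(V)_i}{c_i^2},\qquad s_i^+=\frac{s_i+\langle V_i,\omega\rangle}{c_i}. \tag{3}$$

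*Then $X^+$ is feasible, $y^+$ covers $X^+$, and*

$$\langle\mathbf 1,y^+\rangle\le\langle\mathbf 1,y\rangle-\operatorname{tr}\big(V^T(\operatorname{Diag}(y)-L)V\big)+\sum_iy_i|V_i|^4. \tag{4}$$

*If $s\sim\mathcal N(0,X)$ and $\omega\sim\mathcal N(0,I_k)$ are independent, then $s^+\sim\mathcal N(0,X^+)$.*

The updates of $y$ and $s$ do not involve $X$, so $X$ need not be stored.

## 4. Reducing the Charges

### 4.1. Passing to a Bounded Operator

By (4), we want a block with small fourth moment on which $\operatorname{Diag}(y)$ exceeds $L$. When the deficit is small, $L$ can be enormous relative to $\operatorname{Diag}(y)$. A resolvent removes this ill-conditioning. The proofs for this subsection are in Appendix B.

Fix $y>0$ and put

$$Y=\operatorname{Diag}(y),\qquad\pi=y/\langle\mathbf 1,y\rangle,\qquad M=L+Y,\qquad T=M^{-1}Y.$$

Then $T$ is $\pi$-symmetric and $0\preceq_\pi T\preceq_\pi I$. Because $L$ is a signed Laplacian, $T$ also contracts fourth moments.

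**Lemma 4.1.** *For every block $W$, we have $\|TW\|_4\le\|W\|_4$.*

A symmetric matrix $B$ is a *$\tau$-inverse* if $(1-\tau)M^{-1}\preceq B\preceq M^{-1}$, where $\tau\in(0,1)$. Given one, let

$$A=2BY-I. \tag{5}$$

This matrix is $\pi$-symmetric, $\|A\|\le1$, and $0\preceq_\pi T-BY\preceq_\pi\tau I$. A diagonal upper bound on $A$ gives a dual point, and a suitable positive direction of $A$ gives primal progress.

**Lemma 4.2.** *Suppose that $d\ge0$ and $A\preceq_\pi\operatorname{Diag}(d)$. Then $\ell_i=y_i(1-2d_i-4\tau)$ satisfies $\operatorname{Diag}(\ell)\preceq L$ and*

$$\langle\mathbf 1,\ell\rangle\ge(1-2\|d\|_\pi-4\tau)\langle\mathbf 1,y\rangle.$$

**Lemma 4.3.** *Suppose that $\tau\le\pi_{\min}/10$, $\|W\|_4=1$ and $\langle W,AW\rangle_\pi\ge\delta>0$. Then the update (3) with $V=\sqrt{\delta/8}\,BYW$ satisfies*

$$\langle\mathbf 1,y^+\rangle\le(1-\delta^2/32)\langle\mathbf 1,y\rangle.$$

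### 4.2. Finding a Direction with Small Fourth Moment

In this subsection $A$ is any $\pi$-symmetric matrix with $\|A\|\le1$, and $\delta\in(0,1/2]$. The proofs are in Appendix C. Set

$$q=\lceil5\ln n\rceil,\quad J=\Big\lceil\log_2\frac{2500}{\pi_{\min}}\Big\rceil,\quad\zeta=\frac1{200J},\quad\kappa(\delta)=850\,q\Big\lceil\log_2\frac1\delta\Big\rceil .$$

Algorithm 1 maintains a shift $\lambda>0$ and a vector $h\ge0$ such that

$$H:=2I+(\operatorname{Diag}(h)-A)/\lambda\succeq_\pi I. \tag{6}$$

It raises $h$ until $\lambda$ can be halved. Each increment of $h$ comes from maximizing the concave function

$$\Psi(W)=2\langle G,W\rangle_\pi-\langle W,HW\rangle_\pi-\tfrac\eta2\|W\|_4^4. \tag{7}$$

**Algorithm 1** $\ \mathtt{ORACLE}(A,\pi,\delta)$

1. Set $h:=0$ and $\lambda:=1$.
2. While $\lambda>\delta$, perform the following *round* $17q$ times and then halve $\lambda$.
   - Let $R$ be the inverse of the current $H$. Keep $R$ fixed during the round, and set $\eta:=50\delta^2/\lambda^2$.
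   - Perform the following *step* $J$ times.
     - Draw $\Xi\in\mathbb R^{n\times k}$ with independent entries $\Xi_{ij}\sim\mathcal N(0,1/\pi_i)$. Let $G:=R^q\Xi/\|R^q\Xi\|_\pi$.
     - With the current $H$, find $W$ such that $\Psi(W)\ge\max\Psi-\zeta$.
     - If $W\neq0$ and $\langle W,AW\rangle_\pi\ge\delta\|W\|_4^2$, **return** the block $W/\|W\|_4$.
     - Otherwise set $h:=h+\lambda\eta\,r(W)$, and then halve $\eta$.
3. **Return** the vector $d:=\lambda\mathbf 1+h$.

The matrix $R$ is never formed; see Section 5.

The difficulty is that an increment is fitted to the few columns of $G$, whereas we must lower every large eigenvalue of $H^{-1}$. To measure progress in a round, put $Z=R^{2q}/\operatorname{tr}(R^{2q})$ and define

$$P(H)=\operatorname{tr}(ZH^{-1}),\qquad P_\eta(H)=\min_{b\ge0}\Big\{P(H+\operatorname{Diag}(b))+\frac{\|b\|_\pi^2}{2\eta}\Big\}.$$

The key lemma says that whatever a sampled step misses can be recovered with half the step size.

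**Lemma 4.4.** *Consider a step that starts with $H\succeq_\pi I$, and let $b=\eta\,r(W)$. Then $\|b\|_\pi\le2\sqrt\eta$. Conditionally on the past, with probability at least $1-2(n+2)e^{-k/10^6}$,*

$$\Psi(W)\ge0.99\,P_\eta(H)-\zeta\qquad\text{and}\qquad P_{\eta/2}(H+\operatorname{Diag}(b))\le P_\eta(H)+2\zeta. \tag{8}$$

After $J$ halvings, $P_\eta$ is close to $P$. This gives the following.

**Lemma 4.5.** *Suppose that a round starts with $H\succeq_\pi I$, satisfies (8) at every step, and does not return. Let $R_+$ be the inverse of its final $H$. Then $h$ changes by at most $49\delta$ in $\|\cdot\|_\pi$. If $\|R\|>2/3$, then also*

$$\operatorname{tr}(R_+^{2q+1})\le\tfrac{11}{12}\operatorname{tr}(R^{2q+1}).$$

**Theorem 4.6.** *Let $p\in(0,1)$, $S=17qJ\lceil\log_2(1/\delta)\rceil$ and $k=\lceil10^6\ln(2(n+2)S/p)\rceil$. Algorithm 1 takes at most $S$ steps. With probability at least $1-p$ it maintains (6) and returns one of the following:*

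- *a block $W$ with $\|W\|_4=1$ and $\langle W,AW\rangle_\pi\ge\delta$;*
- *a vector $d\ge0$ with $A\preceq_\pi\operatorname{Diag}(d)$ and $\|d\|_\pi\le\kappa(\delta)\delta$.*

### 4.3. Solving the Max-Cut SDP

Algorithm 2 combines the preceding results. The proofs for this subsection are in Appendix D.

**Algorithm 2** Charge reduction, with input $C$ and $\epsilon\in(0,1]$

1. Find $\chi$ as in Lemma 3.2. Set $s:=\omega\chi$ with $\omega\sim\mathcal N(0,1)$. Implicitly, $X:=\chi\chi^T$.
2. If $\chi^TL\chi=0$, **return** $s$ and $z:=\bar z$.
3. Set $y:=e(\chi)+\frac1n(\chi^TL\chi)\mathbf 1$ and $\delta:=1/2$.
4. Repeat the following.
   - Set $\Upsilon:=\langle\mathbf 1,y\rangle$, $\pi:=y/\Upsilon$ and $\tau:=\delta^2/(640n)$. Choose a $\tau$-inverse $B$, define $A$ by (5), and call $\mathtt{ORACLE}(A,\pi,\delta)$.
   - If it returns $W$, apply (3) with $V=\sqrt{\delta/8}\,BYW$ and a fresh $\omega$. Then add $\delta^2\Upsilon/(64n)$ to every $y_i$.
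   - If it returns $d$ and $6\kappa(\delta)\delta>\epsilon$, halve $\delta$.
   - If it returns $d$ and $6\kappa(\delta)\delta\le\epsilon$, **return** $s$ and $z:=\bar z-\ell$, with $\ell$ as in Lemma 4.2.

The variables $\omega$ influence nothing except $s$. Conditionally on all other random choices, $X$ is therefore fixed and $s\sim\mathcal N(0,X)$.

**Theorem 4.7.** *Suppose that every oracle call returns one of the outputs in Theorem 4.6. Then Algorithm 2 makes $\tilde O(1/\epsilon)$ calls, all with $1/\delta=\tilde O(1/\epsilon)$ and $\pi_{\min}\ge\delta^2/(64n)$. At termination, $X$ and $z=\bar z-\ell$ are feasible and $\langle L,X\rangle\le(1+\epsilon)\langle\mathbf 1,\ell\rangle$.*

Together with the implementation in Section 5, this yields our main result.

**Theorem 4.8.** *Let $C$ be symmetric, let $\epsilon\in(0,1]$, and let $1\le t\le m/n$. There is a randomized algorithm that, with high probability, returns a feasible point $z$ of (SDP-D) and a sample $s\sim\mathcal N(0,X)$, where $X$ is feasible for (SDP-P) and*

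$$F_C^*-\langle C,X\rangle\le\langle\mathbf 1,z\rangle-\langle C,X\rangle\le\epsilon D_C^*.$$

*It uses time $\tilde O(m+mt^{-1/4}\epsilon^{-3/2})$ and working storage $\tilde O(nt)$. For $t=m/n$ the time is*

$$\tilde O\big(m+\min\{m^{3/4}n^{1/4}\epsilon^{-3/2},\ n\epsilon^{-3}\}\big).$$

Pham et al. (2023, Section 4.3) apply their theorem in three settings. Theorem 4.8 improves the running time in each.

- **Diagonally dominant costs with nonnegative diagonal.** Here $\varphi:=D_C^*/F_C^*\le1$ by Lemma 3.1. Relative error $\epsilon$ takes time $\tilde O(m+mt^{-1/4}(\varphi/\epsilon)^{3/2})$. Indeed, a first run with accuracy $1$ gives $\hat D=\langle\mathbf 1,\ell\rangle\in[D_C^*/2,D_C^*]$. If $\hat D>0$, a second run with accuracy $\min\{1,\epsilon\operatorname{tr}(C)/(2\hat D)\}$ suffices.
- **PSD costs supported on a graph of maximum degree $\Delta\ge1$.** Since $2|C_{ij}|\le C_{ii}+C_{jj}$, we have $D_C^*\le\Delta\operatorname{tr}(C)\le\Delta F_C^*$. Relative error $\epsilon$ takes time $\tilde O(m+mt^{-1/4}(\Delta/\epsilon)^{3/2})$.
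- **General costs.** The error $\epsilon D_C^*$ is at most $\epsilon\sum_{i,j}|C_{ij}|$, which is also the tolerance of Lee and Padmanabhan (2020).

*Remark 4.9.* A general PSD cost can have a deficit much larger than its optimal value. We do not claim to subsume Theorem 4.10 of Pham et al. (2023) when such a cost comes with a much better dual point than $\bar z$. Our storage for $t=1$ also exceeds theirs by logarithmic factors.

## 5. Implementation

The proofs for this section are in Appendix E. Approximate inverses are obtained from sparsifiers of $L$, which are computed once.

**Lemma 5.1.** *After preprocessing in time $\tilde O(m)$, the following holds with high probability, using storage $\tilde O(nt)$. Given $y>0$ and a further $\tilde O(n)$ time:*

- *for every $\nu\in(0,1/2]$, some $\nu$-inverse can be applied to a vector in time $\tilde O(m\log(1/\nu))$;*
- *if also $\nu\ge t^{-1/2}/2$, some $\nu$-inverse can be applied in time $\tilde O(n\nu^{-2})$.*

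### 5.1. Oracle Implementation

Applying $R$ and maximizing $\Psi$ both amount to solving a system

$$\big(\operatorname{Diag}(d+\eta\,r(W))-A\big)W=G \tag{9}$$

for $W$, where $\eta\ge0$. Call the system *$\mu$-regular* if $\operatorname{Diag}(d)-A\succeq_\pi\mu I$ with $\mu>0$. It is then the optimality condition of the $\mu$-strongly convex function

$$Q(W)=\tfrac12\langle W,(\operatorname{Diag}(d)-A)W\rangle_\pi+\tfrac\eta4\|W\|_4^4-\langle G,W\rangle_\pi .$$

Its solution $W^*$ is therefore unique, is $\mu^{-1}$-Lipschitz in $G$, and satisfies $\|W^*\|_\pi\le\|G\|_\pi/\mu$. Solving *to tolerance $\xi$* means finding $W$ with $\|W-W^*\|_\pi\le\xi\|G\|_\pi$.

**Lemma 5.2.** *There is an absolute constant $c_0\ge1$ with the following property. Let $0<\mu\le\nu\le1$ and $\xi\in(0,1/2]$, and let $A,A'$ be $\pi$-symmetric with $\|A-A'\|\le\nu$. A $\mu$-regular system with matrix $A$ can be solved to tolerance $\xi$ in at most*

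$$c_0\sqrt{\nu/\mu}\,\ln(1/(\mu\xi))$$

*iterations. Each iteration multiplies a block by $A$ and by $A'$, performs $O(nk)$ further operations, and solves one $\nu$-regular system with matrix $A'$ to tolerance $\xi\mu^3/c_0$.*

When $A'=0$, the inner system decouples across rows. For $t=1$ we pass directly from $A$ to $0$. For larger $t$ we pass through a chain of increasingly coarse approximations.

**Theorem 5.3.** *Given the inverses of Lemma 5.1, each oracle call of Algorithm 2, with $\log(1/p)=\tilde O(1)$, can be implemented in time $\tilde O(m+mt^{-1/4}\delta^{-1/2})$ and additional storage $\tilde O(n)$.*

## A. Additional proofs for Section 3

*Proof of Lemma 3.1.* Taking $X=I$ gives $D_C^*\le\operatorname{tr}(L)=\sum_{i\ne j}|C_{ij}|$ and $F_C^*\ge\operatorname{tr}(C)$. In the diagonally dominant case $\operatorname{tr}(L)\le\operatorname{tr}(C)$. Hence $F_C^*\le\langle\mathbf 1,\bar z\rangle=\operatorname{tr}(C)+\operatorname{tr}(L)\le2\operatorname{tr}(C)$. □

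*Proof of Lemma 3.2.* Borůvka's algorithm finds a maximum weight spanning forest using $O(\log n)$ passes over $E$ and storage $O(n)$. Choose $\chi$ with $\chi_i=\sigma_{ij}\chi_j$ on every forest edge. Then $\chi^TL\chi$ is the sum of $4w_{ij}$ over the edges with $\chi_i=-\sigma_{ij}\chi_j$.

Fix such an edge. It closes a cycle with the forest, of length at most $n$, whose edges all have weight at least $w_{ij}$. The product of the signs around this cycle is $-1$. For any unit vectors, the triangle inequality therefore shows that the lengths $|u_a-\sigma_{ab}u_b|$ around the cycle sum to at least $|u_i+u_i|=2$. Their squares sum to at least $4/n$. Thus $4w_{ij}\le nD_C^*$, and there are at most $m$ such edges. □

*Proof of Lemma 3.4.* The matrix $X^+$ is the Gram matrix of the unit vectors $u_i^+=(u_i,V_i)/c_i$. For $ij\in E$,

$$|u_i-\sigma_{ij}u_j|^2+|V_i-\sigma_{ij}V_j|^2=|c_iu_i^+-\sigma_{ij}c_ju_j^+|^2=(c_i-c_j)^2+c_ic_j|u_i^+-\sigma_{ij}u_j^+|^2 .$$

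Discard $(c_i-c_j)^2$. For $a\ge0$ we obtain

$$\begin{aligned}\sum_{ij\in E}w_{ij}|u_i^+-\sigma_{ij}u_j^+|^2a_ia_j&\le\sum_{ij\in E}w_{ij}\big(|u_i-\sigma_{ij}u_j|^2+|V_i-\sigma_{ij}V_j|^2\big)\frac{a_i}{c_i}\frac{a_j}{c_j}\\&\le\sum_i\big(y_i+e(V)_i\big)\frac{a_i^2}{c_i^2}.\end{aligned}$$

The last step uses the covering property for the first term and the arithmetic-geometric mean inequality for the second. So $y^+$ covers $X^+$.

Since $(1+x)^{-1}\le1-x+x^2$ for $x\ge0$, we have $y_i^+\le y_i(1-|V_i|^2+|V_i|^4)+e(V)_i$. Summing over $i$ gives (4). Finally, $s+V\omega\sim\mathcal N(0,X+VV^T)$, which gives the law of $s^+$. □

## B. Additional proofs for Section 4.1

*Proof of Lemma 4.1.* Let $V=TW$. Row $i$ of $MV=YW$ reads

$$\Big(y_i+\sum_{j\ne i}w_{ij}\Big)V_i=y_iW_i+\sum_{j\ne i}w_{ij}\sigma_{ij}V_j .$$

So $V_i$ is a convex combination of $W_i$ and the vectors $\sigma_{ij}V_j$. Convexity of $|\cdot|^4$ gives

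$$\Big(y_i+\sum_{j\ne i}w_{ij}\Big)|V_i|^4\le y_i|W_i|^4+\sum_{j\ne i}w_{ij}|V_j|^4 .$$

On summing over $i$, the terms containing $w$ cancel by symmetry. □

*Proof of Lemma 4.2.* Put $D=\operatorname{Diag}(d)+2\tau I$. Then $2T\preceq_\pi A+I+2\tau I\preceq_\pi I+D$. This means $2YM^{-1}Y\preceq Y(I+D)$, or $2M^{-1}\preceq Y^{-1}(I+D)$. Inverting gives

$$L+Y\succeq2Y(I+D)^{-1}\succeq2Y(I-D).$$

Hence $L\succeq Y(I-2D)=\operatorname{Diag}(\ell)$. The bound on $\langle\mathbf 1,\ell\rangle$ follows from $\sum_i\pi_id_i\le\|d\|_\pi$. □

*Proof of Lemma 4.3.* Write $\tilde T=BY$ and $U=\tilde TW$. From $0\preceq B\preceq M^{-1}$ we get $BMB\preceq B$. Since $Y-L=2Y-M$,

$$\frac{\operatorname{tr}(U^T(Y-L)U)}{\langle\mathbf 1,y\rangle}\ge\langle W,(2\tilde T^2-\tilde T)W\rangle_\pi=\tfrac12\langle W,(A+A^2)W\rangle_\pi\ge\frac\delta2 .$$

By Lemma 4.1 and (1),

$$\|U\|_4\le\|TW\|_4+\pi_{\min}^{-1/4}\|(T-\tilde T)W\|_\pi\le1+\tau\pi_{\min}^{-1/4}\le1.1 .$$

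Thus $\|U\|_4^4\le2$. With $V=\sqrt{\delta/8}\,U$, inequality (4) gives

$$\frac{\langle\mathbf 1,y^+\rangle}{\langle\mathbf 1,y\rangle}\le1-\frac\delta8\cdot\frac\delta2+2\Big(\frac\delta8\Big)^2=1-\frac{\delta^2}{32}.\qquad\square$$

## C. Additional proofs for Section 4.2

In this appendix, $H+b$ abbreviates $H+\operatorname{Diag}(b)$.

*Proof of Lemma 4.4.* For $a\in\mathbb R^n$ with $a\ge0$, define

$$W_a=(H+a)^{-1}G,\qquad\Phi(a)=\langle G,W_a\rangle_\pi+\frac{\|a\|_\pi^2}{2\eta}.$$

For every block $U$ we have $\langle U,\operatorname{Diag}(a)U\rangle_\pi=\langle a,r(U)\rangle_\pi$. Expanding the squares then gives the identity

$$\Phi(a)-\Psi(U)=\big\langle U-W_a,(H+a)(U-W_a)\big\rangle_\pi+\frac{\|a-\eta\,r(U)\|_\pi^2}{2\eta}. \tag{10}$$

Take $a=0$ and $U=W$. Since $\Phi(0)\le1$ and $\Psi(W)\ge\Psi(0)-\zeta=-\zeta$, we get $\|b\|_\pi^2\le2\eta(1+\zeta)\le4\eta$.

*The exact increment.* Let $a$ now attain the minimum defining $P_\eta(H)$. It exists by coercivity, and it is determined before $\Xi$ is drawn. Put

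$$x_i=\frac{[(H+a)^{-1}Z(H+a)^{-1}]_{ii}}{\pi_i}\ge0 .$$

The $i$th partial derivative of the minimized function at $a$ is $\pi_i(a_i/\eta-x_i)$. It vanishes if $a_i>0$. If $a_i=0$ it is nonnegative, which forces $x_i=0$. Hence $a=\eta x$.

*Concentration.* Let $\Pi=\operatorname{Diag}(\pi)$. Each column of $\Xi$ has covariance $\Pi^{-1}$. Its image under a matrix $N$ has covariance $NN^\star\Pi^{-1}$, where $N^\star=\Pi^{-1}N^T\Pi$ is the adjoint for $\langle\cdot,\cdot\rangle_\pi$. Consider the $n+2$ quantities

$$\|R^q\Xi\|_\pi^2,\qquad\langle R^q\Xi,(H+a)^{-1}R^q\Xi\rangle_\pi,\qquad r\big((H+a)^{-1}R^q\Xi\big)_i\quad(1\le i\le n).$$

Their means are $k\operatorname{tr}(R^{2q})$ times $1$, $P(H+a)$ and $x_i$, respectively. By Lemma 2.4, with the stated probability all of them are within a factor $1\pm\frac1{250}$ of their means. Taking ratios gives, with $\theta=0.01$,

$$\langle G,W_a\rangle_\pi\ge(1-\theta)P(H+a),\qquad\|a-\eta\,r(W_a)\|_\pi\le\theta\|a\|_\pi. \tag{11}$$

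*The two inequalities.* We have $\Psi(W)\ge\Psi(W_a)-\zeta$. Applying (10) with $U=W_a$ and then (11) yields

$$\Phi(a)-\Psi(W)\le\theta^2\frac{\|a\|_\pi^2}{2\eta}+\zeta. \tag{12}$$

Therefore

$$\Psi(W)\ge(1-\theta)P(H+a)+(1-\theta^2)\frac{\|a\|_\pi^2}{2\eta}-\zeta\ge0.99P_\eta(H)-\zeta .$$

Next, (10) with $U=W$ and (12) give

$$\frac{\|a-b\|_\pi^2}{\eta}\le\theta^2\frac{\|a\|_\pi^2}{\eta}+2\zeta .$$

Use the positive part $(a-b)_+$ as a candidate in the definition of $P_{\eta/2}(H+b)$. Since $b+(a-b)_+\ge a$ and $P$ is decreasing in the semidefinite order,

$$P_{\eta/2}(H+b)\le P(H+a)+\frac{\|a-b\|_\pi^2}{\eta}\le P(H+a)+2\theta^2\frac{\|a\|_\pi^2}{2\eta}+2\zeta\le P_\eta(H)+2\zeta.\qquad\square$$

*Proof of Lemma 4.5.* Let $H_j$ and $\eta_j=2^{-j}\eta_0$ be the values after $j$ steps, where $\eta_0=50\delta^2/\lambda^2\le50$. The matrices $H_j$ increase with $j$. By Lemma 4.4, the total change in $h$ has norm at most

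$$\sum_j2\lambda\sqrt{\eta_j}\le\frac{2\sqrt{50}\,\delta}{1-2^{-1/2}}\le49\delta .$$

The first step did not return, so its block satisfies $\langle W,AW\rangle_\pi\le\delta\|W\|_4^2$. Using $h\ge0$ and $\|G\|_\pi=1$,

$$\Psi(W)\le\big(2\|W\|_\pi-2\|W\|_\pi^2\big)+\Big(\frac\delta\lambda\|W\|_4^2-\frac{\eta_0}2\|W\|_4^4\Big)\le\frac12+\frac{\delta^2}{2\lambda^2\eta_0}=0.51 .$$

Apply the first inequality of (8) once and the second $J$ times. This gives

$$P_{\eta_J}(H_J)\le\frac{0.51+\zeta}{0.99}+2J\zeta\le0.54 .$$

For $b\ge0$ we have

$$(H_J+b)^{-1}\succeq_\pi H_J^{-1}-H_J^{-1}\operatorname{Diag}(b)H_J^{-1}\succeq_\pi H_J^{-1}-\pi_{\min}^{-1/2}\|b\|_\pi I .$$

Taking the trace against $Z$, adding the penalty, and minimizing over $\|b\|_\pi$ shows that $P_{\eta_J}(H_J)\ge P(H_J)-\eta_J/(2\pi_{\min})$. The choice of $J$ ensures $\eta_J\le\pi_{\min}/50$. Hence $P(H_J)\le0.55$, that is,

$$\operatorname{tr}(R^{2q}R_+)\le0.55\operatorname{tr}(R^{2q}). \tag{13}$$

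Let $v_l$ be a $\pi$-orthonormal eigenbasis of $R_+$, with eigenvalues $\gamma_l>0$. Since $R\succeq_\pi R_+$, Jensen's inequality gives $\langle v_l,R^{2q}v_l\rangle_\pi\ge\langle v_l,Rv_l\rangle_\pi^{2q}\ge\gamma_l^{2q}$. Thus

$$\operatorname{tr}(R_+^{2q+1})\le\operatorname{tr}(R^{2q}R_+). \tag{14}$$

If $\|R\|>2/3$, the power mean inequality gives

$$\frac{\operatorname{tr}(R^{2q+1})}{\operatorname{tr}(R^{2q})}\ge\Big(\frac{\operatorname{tr}(R^{2q})}n\Big)^{1/(2q)}\ge e^{-1/10}\|R\|\ge0.6 . \tag{15}$$

Combining (13), (14) and (15) gives the factor $0.55/0.6=11/12$. □

*Proof of Theorem 4.6.* The loop uses $\lceil\log_2(1/\delta)\rceil$ values of $\lambda$, so there are at most $S$ steps. A returned block has the required properties by the test in the algorithm.

We claim that (6) holds as long as (8) has held at all earlier steps. It holds initially because $\|A\|\le1$, and increasing $h$ preserves it.

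Suppose that $\|H^{-1}\|>2/3$ after the $17q$ rounds for some value of $\lambda$. By monotonicity, $\|R\|>2/3$ in each of these rounds. The trace of $R^{2q+1}$ starts at no more than $n$, so Lemma 4.5 gives

$$(2/3)^{2q+1}<n(11/12)^{17q}.$$

This is false, because $17q\ln(12/11)>1.47q$ while $(2q+1)\ln(3/2)+\ln n<1.42q$. Hence $H\succeq_\pi\frac32I$. Equivalently, $A\preceq_\pi\frac\lambda2I+\operatorname{Diag}(h)$, which is (6) for the shift $\lambda/2$. This proves the claim.

By Lemma 4.4 and a union bound over the first step at which (8) could fail, (8) holds throughout with probability at least $1-p$. On this event, a returned vector satisfies $A\preceq_\pi\operatorname{Diag}(d)$ by (6), and

$$\|d\|_\pi\le\delta+49\delta\cdot17q\lceil\log_2(1/\delta)\rceil\le\kappa(\delta)\delta.\qquad\square$$

## D. Additional proofs for Section 4.3

*Proof of Theorem 4.7.* If $\chi^TL\chi=0$, the claim holds with $\ell=0$. Otherwise $y>0$, and $y$ covers $X$ throughout by Lemma 3.4.

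*Invariants.* Initially $\pi_{\min}\ge1/(2n)$. Suppose that $\pi_{\min}\ge\delta^2/(64n)=10\tau$ at a call that returns $W$. By Lemma 4.3, the new total charge, including the added amount, is at most

$$(1-\delta^2/32+\delta^2/64)\Upsilon=(1-\delta^2/64)\Upsilon. \tag{16}$$

Every new charge is at least $\delta^2\Upsilon/(64n)$, so the bound on $\pi_{\min}$ persists. It also persists when $\delta$ is halved.

If a call returns $d$, then Lemma 4.2 and $4\tau\le\kappa(\delta)\delta$ give

$$D_C^*\ge\langle\mathbf 1,\ell\rangle\ge(1-3\kappa(\delta)\delta)\Upsilon. \tag{17}$$

At termination this implies

$$\langle L,X\rangle\le\Upsilon\le\frac{\langle\mathbf 1,\ell\rangle}{1-\epsilon/2}\le(1+\epsilon)\langle\mathbf 1,\ell\rangle .$$

*Number of calls.* Let $\delta_*$ be the largest of $\frac12,\frac14,\dots$ with $6\kappa(\delta_*)\delta_*\le\epsilon$, and let $\kappa_*=\kappa(\delta_*)$. Then $\kappa_*=\tilde O(1)$ and $1/\delta_*=\tilde O(1/\epsilon)$. The algorithm only uses values $\delta\ge\delta_*$, and for each of them at most one call returns a vector $d$. We count the other calls using (16) and $\Upsilon\ge D_C^*$.

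- Suppose that $\delta>1/(12\kappa_*)$. The total charge never exceeds its initial value $2\chi^TL\chi\le2mnD_C^*$. So there are at most $64\delta^{-2}\ln(2mn)=\tilde O(1)$ such calls.
- Suppose that $\delta\le1/(12\kappa_*)$. Inequality (17) for the previous value $2\delta$ shows that $D_C^*/\Upsilon\ge1-6\kappa_*\delta\ge e^{-12\kappa_*\delta}$ when $\delta$ is first used. So there are at most $768\kappa_*/\delta$ such calls.

Summing over $\delta$ gives $\tilde O(1/\epsilon)$. □

*Proof of Theorem 4.8.* By (2), it suffices to produce feasible points with $\langle L,X\rangle\le(1+\epsilon)\langle\mathbf 1,\ell\rangle$.

First let $t\le\epsilon^{-2}$, and run Algorithm 2. Give each oracle call and each use of Lemma 2.2 fresh randomness and failure probability $(\epsilon/n)^c$, for a large constant $c$. With high probability all of them succeed, as does the preprocessing of Lemma 5.1.

By Theorem 4.7 there are $\tilde O(1/\epsilon)$ iterations. Outside the oracle, each costs $\tilde O(m)$. By Theorem 5.3, each oracle call costs $\tilde O(m+mt^{-1/4}\epsilon^{-1/2})$. Since $t^{-1/4}\epsilon^{-1/2}\ge1$, the total time is $\tilde O(mt^{-1/4}\epsilon^{-3/2})$. The storage is $\tilde O(nt)$.

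Now let $t>\epsilon^{-2}$. As in the proof of Lemma 5.1, compute a signed Laplacian $L'$ with $\tilde O(n\epsilon^{-2})$ entries and $(1-\epsilon/8)L\preceq L'\preceq L$. Apply the first case to the cost $-L'$, with accuracy $\epsilon/2$ and storage parameter $\epsilon^{-2}$. Its output satisfies $\operatorname{Diag}(\ell)\preceq L'\preceq L$ and

$$\langle L,X\rangle\le\frac{1+\epsilon/2}{1-\epsilon/8}\langle\mathbf 1,\ell\rangle\le(1+\epsilon)\langle\mathbf 1,\ell\rangle .$$

Return $z=\bar z-\ell$. The storage is $\tilde O(n\epsilon^{-2})$ and the time is $\tilde O(m+n\epsilon^{-3})$. This is within the claimed bound because $mt^{-1/4}\ge nt^{3/4}\ge n\epsilon^{-3/2}$.

For $t=m/n$, the two cases give the two terms of the minimum. □

## E. Additional proofs for Section 5

*Proof of Lemma 5.1.* We use the double cover of Gremban (1996). It has vertices $(i,\pm1)$, and each $ij\in E$ gives the two edges $\{(i,a),(j,\sigma_{ij}a)\}$, $a=\pm1$, of weight $w_{ij}$. At the vector $(v,-v)$, each of these contributes $w_{ij}(v_i-\sigma_{ij}v_j)^2$ to the Laplacian quadratic form. Restricting a sparsifier of the cover to such vectors therefore gives a signed Laplacian that sparsifies $L$.

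Using Lemma 2.1 and rescaling, we store signed Laplacians $L_j$ with $\tilde O(4^jn)$ entries and

$$L\preceq L_j\preceq(1+2^{-j})L\qquad\text{for }1\le j\le\log_2(8\sqrt t).$$

This takes time $\tilde O(m)$ and storage $\tilde O(nt)$.

Given $y$, take the cover of $L_1$ and join both copies of each $i$ to one new vertex with weight $y_i$. The Laplacian $\mathcal L$ of this connected graph maps $(v,-v,0)$ to $((L_1+Y)v,-(L_1+Y)v,0)$. So the quadratic form of its pseudoinverse at $(v,-v,0)$ equals $2v^T(L_1+Y)^{-1}v$. Apply Lemma 2.2 to $\mathcal L$, restrict the pseudoinverse of the result to these vectors, and rescale. This gives a symmetric matrix $B_0$, built and applied in time $\tilde O(n)$, with

$$c_1N^{-1}\preceq B_0\preceq N^{-1}\qquad\text{for }N=M\text{ and for every }N=L_j+Y,$$

where $c_1>0$ is an absolute constant.

The symmetric matrix $\sum_{i<l}(I-B_0N)^iB_0$ lies between $(1-(1-c_1)^l)N^{-1}$ and $N^{-1}$. It can be applied with $O(l)$ products by $B_0$ and $N$, and $O(n)$ extra storage. For the first claim, take $N=M$ and $l=O(\log(1/\nu))$. For the second, take $N=L_j+Y$ with $\nu/4<2^{-j}\le\nu/2$, so that $(1-\nu/2)M^{-1}\preceq N^{-1}\preceq M^{-1}$, and take $l=O(\log(1/\nu))$ with $(1-c_1)^l\le\nu/2$. □

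*Proof of Lemma 5.2.* Put $K=2\nu I+A-A'$, so that $\nu I\preceq_\pi K\preceq_\pi3\nu I$. Let $\|W\|_K^2=\langle W,KW\rangle_\pi$. In this norm $Q$ is $\mu'$-strongly convex, with $\mu'=\mu/(3\nu)$. Consider its Moreau envelope

$$f(U)=\min_W\big\{Q(W)+\tfrac12\|W-U\|_K^2\big\},$$

and write $\operatorname{prox}(U)$ for the minimizing $W$. The function $f$ has minimizer $W^*$. In the $K$-inner product, its gradient $U-\operatorname{prox}(U)$ is $1$-Lipschitz, and $f$ is strongly convex with parameter $\mu'/(1+\mu')\ge\alpha:=\mu/(4\nu)$.

The block $W=\operatorname{prox}(U)$ solves

$$\big(\operatorname{Diag}(d+2\nu\mathbf 1+\eta\,r(W))-A'\big)W=G+KU. \tag{18}$$

This system is $\nu$-regular, because its linear part is $(\operatorname{Diag}(d)-A)+K$.

Apply the method of Lemma 2.3 to $f$, starting at $0$. Suppose that the first $l$ systems (18) are solved with errors at most $\bar e=\xi\alpha^{3/2}\|G\|_\pi/14$ in $\|\cdot\|_\pi$. Converting between the two norms costs a factor $\sqrt3$, so the $l$th iterate satisfies

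$$\|W^{(l)}-W^*\|_\pi\le\Big(\sqrt{6/\alpha}\,(1-\sqrt\alpha)^{l/2}\mu^{-1}+\frac\xi2\Big)\|G\|_\pi . \tag{19}$$

Since $\alpha\ge\mu/4$, the iterates so far, the next extrapolated point, and the next right-hand side of (18) all have norm $O(\mu^{-3/2})\|G\|_\pi$. For $c_0$ large enough, tolerance $\xi\mu^3/c_0$ therefore keeps the next error below $\bar e$. By induction, (19) holds for all $l$. Its first term is at most $\xi/2$ after $O(\sqrt{\nu/\mu}\,\ln(1/(\mu\xi)))$ iterations. □

*Proof of Theorem 5.3.* We first solve a single system and then account for the accuracy required by Algorithm 1.

*One system.* Consider a $\lambda$-regular system (9) with the matrix $A$ of (5), where $\delta<\lambda\le1$. Let the tolerance $\xi$ satisfy $\log(1/\xi)=\tilde O(1)$. Put

$$\bar g=1+\lceil\log_2(1/\lambda)\rceil,\qquad\xi_*=\xi(\lambda^3/c_0)^{\bar g},\qquad\beta=\max\{2,\ c_0\ln(1/(\lambda\xi_*))\}=\tilde O(1).$$

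Define

$$\nu_0=\lambda,\qquad\nu_1=\max\{\lambda,t^{-1/2}\},\qquad\nu_{j+1}=\min\{1,\beta\nu_j\}\quad(j\ge1).$$

Let $g$ be the first positive index with $\nu_g=1$. Then $g\le\bar g$.

Set $A_0=A$ and $A_g=0$. For $0<j<g$, define $A_j$ by (5) from a $(\nu_j/2)$-inverse that can be applied in time $\tilde O(n\nu_j^{-2})$. Since $2\tau\le\lambda$, we have

$$0\preceq_\pi(2T-I)-A_j\preceq_\pi\nu_jI\qquad\text{for }0\le j<g.$$

Together with $\|A_{g-1}\|\le1$, this gives $\|A_j-A_{j+1}\|\le\nu_{j+1}$ for all $j<g$.

Apply Lemma 5.2 recursively, so that level $j$ solves $\nu_j$-regular systems with matrix $A_j$. All tolerances are at least $\xi_*$. The costs are as follows.

- Level $0$ performs $N_0=\tilde O(\sqrt{\nu_1/\lambda})=\tilde O(1+t^{-1/4}\delta^{-1/2})$ iterations, each of cost $\tilde O(m)$.
- At level $0<j<g$, one solve takes at most $\beta^{3/2}\le\beta^2$ iterations. There are thus at most $N_0\beta^{2j}$ iterations at this level, each of cost $\tilde O(n\nu_j^{-2})$. Since $\nu_j=\beta^{j-1}\nu_1$ and $n\nu_1^{-2}\le nt\le m$, their total cost is $\tilde O(N_0m)$.
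- At level $g$ the matrix is $0$ and $d\ge\mathbf 1$. Row $W_i$ is a nonnegative multiple of $G_i$, and its length is the root in $[0,|G_i|]$ of $d_ix+\eta x^3=|G_i|$. Bisection solves the system in time $\tilde O(n)$, which we charge to the calling iteration.

The total time is $\tilde O(N_0m)$. Each level stores $O(1)$ blocks.

*Accuracy.* After multiplication by $\lambda$, the optimality condition for $\Psi$ is a system (9) with data $2\lambda\mathbf 1+h$, $\lambda\eta$ and $\lambda G$. It is $\lambda$-regular by (6). Applying $R$ is the case $\eta=0$, with the vector $h$ saved at the start of the round.

The proof of Theorem 4.6 bounds $\|h\|_\pi$ by $\kappa(\delta)\delta$ throughout. Since $\pi_{\min}\ge\delta^2/(64n)$, every matrix $H$ that occurs satisfies $I\preceq_\pi H\preceq_\pi\Gamma I$, where $\Gamma=(n/\epsilon)^{O(1)}$.

Performing $q$ successive solves to tolerance $\xi$ computes $R^q\Xi$ with error at most $((1+\xi)^q-1)\|\Xi\|_\pi$, while $\|R^q\Xi\|_\pi\ge\Gamma^{-q}\|\Xi\|_\pi$. For sufficiently small $\xi$, this determines $G$ to within $O(q\xi\Gamma^q)$. The maximizer of $\Psi$ is $1$-Lipschitz in $G$ and has norm at most $1$, so one more solve finds it to within $O(q\xi\Gamma^q)$. On the ball of radius $2$, the function $\Psi$ has Lipschitz constant $O(\Gamma+1/\pi_{\min})$. Hence a tolerance with $\log(1/\xi)=O(q\log(n/\epsilon))=\tilde O(1)$ guarantees $\Psi(W)\ge\max\Psi-\zeta$, where $\Psi$ is defined using the exact $G$.

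Each step of Algorithm 1 thus needs $q+1$ solves and one further product with $A$. Since $S$, $q$ and $k$ are all $\tilde O(1)$, the theorem follows. □
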